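\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}^n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf The complexity of computing Tukey's halfspace median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\sc Summary}\end{center}

The Tukey median of $n$ points in $\R^p$ is obtained by locating the deepest region and then averaging over it. We show that the maximum depth and a deepest point can be found in randomized time $1.619^n$, up to a polynomial factor, for every data set in every dimension. The averaging makes the problem \#P-complete, and for data in general position the threshold is sharp. The median is computable in polynomial time if $n\le p+3$. It is \#P-hard if $n=p+4$, although the depth function and the median region are then easy to compute. At this sample size the exact median can also have exponentially many digits.

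\medskip
{\small {\bf\itshape Key words:} Tukey median; maximum halfspace depth; exact algorithm; \#P-completeness; Gale transform}

{\small {\bf Mathematics Subject Classification Codes:} 62G35; 68Q17; 68Q25; 52B55}

\section{Introduction}

The median of a univariate sample is easy to compute. One finds the one or two middle observations and takes their midpoint. Both steps have multivariate counterparts. For a data set $\X=\{X_1,\dots,X_n\}$ in $\R^p$, the halfspace depth of \citet{Tuk1975} is
\[
 D(x,\X)=\frac{d(x)}{n},\qquad d(x)=\min_{u\ne0}\#\{i:u^\top X_i\le u^\top x\}.
\]
Write $\kappa^*=\max_x d(x)$, so that $\lambda^*=\kappa^*/n$ is the maximum depth. By the separation theorem, the depth regions are the polytopes
\begin{equation}\label{hulls}
 D_k=\{x:d(x)\ge k\}=\bigcap_{|K|=k-1}\conv\{X_i:i\notin K\},\qquad 1\le k\le n.
\end{equation}
The deepest one, $\M=D_{\kappa^*}$, is the median region. The Tukey median $T^*$ is its barycenter with respect to Lebesgue measure on its affine hull \citep{DG1992}.

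The computation of $T^*$ has been studied mainly for small $p$. \citet{RR1998} gave an exact bivariate algorithm. In fixed dimension a deepest point can be found in expected time $O(n\log n+n^{p-1})$ \citep{Cha2004,CHJ2022}. Algorithms for whole regions, and through them for $T^*$, are given by \citet{LMM2019} and \citet{FLMN2022}.

Less is known when $p$ is comparable to $n$. The depth of a given point is NP-hard to compute \citep{JP1978}. The standard exact methods inspect about $\binom{n}{p-1}$ hyperplanes \citep{DM2016}. For $p\approx n/2$ this is essentially the cost $2^n$ of trying every subset of the data. Output-sensitive methods are faster when the depth is small \citep{Mat1995,BCILM2008}. We are not aware of an earlier bound $(2-\delta)^n$, with a fixed $\delta>0$, that holds for all data, even for the depth of one point.

\citet{LLZ2016} (hereafter LLZ) considered this regime, with $n=5p$ as their example. They singled out the unknown value of $\lambda^*$ as the main obstacle to computing $T^*$. For data in general position, that is, with no $p+1$ observations on a hyperplane, they proved
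\begin{equation}\label{LLZ}
 \kappa^*\le\lfloor(n-p+2)/2\rfloor ,
\end{equation}
which shortens the list of levels to be tried. Two questions remain. Can an inequality of this kind reduce the exponent of the running time? And is $T^*$ easy to compute once $\lambda^*$ is known?

We answer the first question positively, for all data. Inequality \eqref{LLZ} can fail without general position. We show that wherever the depth is too large for it, the number of halfspaces attaining the depth grows exponentially with the excess, so that one of them is easier to hit at random. As a result, $\lambda^*$, a deepest point and an approximation of $T^*$ can be computed in time $\varphi^n$, up to a polynomial factor, where $\varphi=(1+\sqrt5)/2$.

The answer to the second question is negative. Suppose that the data are in general position and $n-p$ is fixed. By \eqref{LLZ}, the region $\M$ is then an intersection of polynomially many hulls in \eqref{hulls}, each with polynomially many facets. Hence $\lambda^*$ and a full list of inequalities for $\M$ can be found in polynomial time. We prove that \emph{$T^*$ is computable in polynomial time if $n-p\le3$, and that computing it is \#P-complete for every fixed $n-p\ge4$}, as well as for $n=5p$. In other words, it is as hard as counting the satisfying assignments of a Boolean formula. We also show, with no complexity assumption, that for $n=p+4$ the exact value of $T^*$ cannot always be written down in polynomial time.

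For general polytopes, \#P-hardness of the volume is due to \citet{DF1988}, and that of the barycenter to \citet{Rad2007}. \citet{Law1991} showed that a volume can have exponentially many digits. We borrow the signed count of subset sums from Dyer and Frieze, and the use of projective maps from Lawrence. Their results do not apply directly, because median regions of $p+4$ points are very special polytopes: up to affine maps they depend on only about $3p$ parameters. Our main task is to find hard instances in this family.

Throughout, the data are rational, $L$ is their total bit length, and $\poly$ denotes a fixed polynomial that may change from line to line. Unless we say ``exactly'', \emph{computing $T^*$} means finding a point within $2^{-\ell}$ of it, where $\ell$ is given in unary. Hardness refers to polynomial-time Turing reductions.

Section 2 gives the algorithm. Section 3 proves the threshold at $n=p+4$, and Section 4 treats the number of digits. Section 5 contains concluding remarks.

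\section{A faster algorithm for the maximum Tukey depth}

In this section the data need not be in general position, and ties are allowed. Fix a point $x$ that is not an observation. Put $A_i=X_i-x$ and $S(u)=\{i:u^\top A_i>0\}$. The largest size of a set $S(u)$ is $n-d(x)$, and we call the sets $S(u)$ of this size \emph{optimal}. They correspond to the halfspaces that attain the depth of $x$. The following theorem takes the place of \eqref{LLZ}.

\head{Theorem 1} If $A_1,\dots,A_n$ span a space of dimension $\rho$, then there are at least $2^{\rho+2d(x)-n}$ optimal sets.

\medskip
The idea is to tilt a hyperplane off the observations it contains, as in LLZ and \citet{DM2016}, one dimension at a time. Each tilt either gains an observation or can be made in two equally good directions.

\head{Proof} Call $u$ \emph{generic} if $u^\top A_i\neq 0$ for all $i$, and let $f(u)=\sum_i\sgn(u^\top A_i)$. A small change of $u$ removes nothing from $S(u)$. Hence every optimal set comes from a generic $u$, and the maximum of $f$ over generic vectors is $f^*=n-2d(x)$. We show by induction on $\rho$ that there are at least $2^{\rho-f^*}$ optimal sets. If $\rho=0$, the family is empty, $f^*=0$, and there is one optimal set.

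Let $\rho\ge1$, and work in the span of the $A_i$. Take a generic $u_0$ with $f(u_0)=f^*$. The closure of the set of vectors having the same signs as $u_0$ is a pointed cone. Let $v$ span one of its extreme rays. The subfamily $Z=\{A_i:v^\top A_i=0\}$ has rank $\rho-1$. Define $f_Z$ and $f_Z^*$ for $Z$ as above.

If $u$ is generic for $Z$ and $\delta>0$ is small, then $\pm v+\delta u$ is generic and
\[
 f(\pm v+\delta u)=\pm f(v)+f_Z(u).
\]
Thus $f^*\ge|f(v)|+f_Z^*$. Outside $Z$ the signs of $u_0$ and $v$ agree, so also $f^*=f(v)+f_Z(u_0)\le f(v)+f_Z^*$. Therefore
\begin{equation}\label{step}
 f(v)\ge0,\qquad f^*=f(v)+f_Z^* .
\end{equation}
Every optimal set for $Z$ now extends to an optimal set for the whole family by means of $v+\delta u$. If $f(v)=0$, it has a second, different extension by means of $-v+\delta u$. Since $f(v)$ is an integer, in both cases there are at least $2^{1-f(v)}\,2^{\rho-1-f_Z^*}=2^{\rho-f^*}$ optimal sets. \done

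Consider the following \emph{trial} with parameter $q$. Put each index into a set $R$ independently with probability $q$. If the system $u^\top A_i\ge1$, $i\in R$, is solvable, return its solution $u_R$ of least Euclidean norm. This is a convex quadratic program, so a trial takes polynomial time \citep{KTK1979}. The first estimate below is the sampling argument of \citet{CS1989}, which also underlies the algorithm of \citet{Mat1995}. The second one needs Theorem 1.

\head{Lemma 1} The probability that a trial returns a vector with $S(u_R)$ optimal is at least $q^p(1-q)^{d(x)}$. If $1/2\le q\le1/\varphi$, it is also at least $q^n$.

\head{Proof} Let $S$ be optimal. The vector $u_S$ is a nonnegative combination of those $A_i$, $i\in S$, whose constraints are tight. By Carath\'eodory's theorem a set $B$ of at most $\rho$ of these indices suffices, and then $u_B=u_S$. If $B\subset R\subset S$, it follows that $u_R=u_S$, and $S(u_R)=S$ by the maximality of $S$. This event has probability at least $q^\rho(1-q)^{d(x)}$, which gives the first claim.

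The events belonging to different optimal sets are disjoint. Put $e=\rho+2d(x)-n$. For $q\le1/\varphi$ we have $1-q\ge q^2$, so by Theorem 1 the total probability is at least $\max\{1,2^e\}\,q^{n+e}$. For $q\ge1/2$ this is at least $q^n$, whatever the sign of $e$. \done

\head{Theorem 2} There is a randomized algorithm, using polynomial memory, with the following property. Given any data set and $\varepsilon>0$, with probability at least $2/3$ it stops after
\[
 \min\left\{\varphi^n,\binom{p+\kappa^*}{p}\right\}\poly(L,1/\varepsilon)
\]
steps and returns $\lambda^*$, a set of $\dim(\M)+1$ affinely independent vertices of $\M$, and a point $\widehat T$ with $\|\widehat T-T^*\|\le\varepsilon\operatorname{diam}(\M)$.

\head{Proof} (\textbf{I}) \emph{A separation routine for $D_k$.} Given a rational $x$, set aside the observations equal to $x$ and run trials on the others. Suppose that a trial gives $u$ with $\#\{i:u^\top X_i\le u^\top x\}<k$, all observations being counted. Then $u^\top z>u^\top x$ for every $z\in D_k$, and we return $u$. If no trial does so, we declare $x\in D_k$.

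An error is possible only when $d(x)\le k-1$. In that case Lemma 1 gives two lower bounds for the success probability of one trial. A rational $q\le1/\varphi$ within $1/(10n)$ of $1/\varphi$ gives a constant times $\varphi^{-n}$. The choice $q=p/(p+k-1)$ gives
\[
 q^p(1-q)^{k-1}\ge\left[(p+k)\binom{p+k-1}{p}\right]^{-1},
\]
since $p$ is a mode of the binomial distribution with parameters $p+k-1$ and $q$. We use the better bound, say $\pi$. Then $\lceil t/\pi\rceil$ trials make the error probability at most $e^{-t}$.

(\textbf{II}) \emph{The deepest level.} We use the following form of the ellipsoid method \citep[Sections 6.4 and 6.5]{GLS1988}. Suppose that a polytope, not necessarily of full dimension, is defined by any number of inequalities of polynomial bit length each. Then polynomially many steps and calls to a separation routine decide whether it is empty and, if it is not, find affinely independent vertices that span its affine hull. By \eqref{hulls} this applies to $D_k$. We run it for $k=1,2,\dots$ until $D_k$ is empty or $k=n$. Only levels $k\le\kappa^*+1$ occur.

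(\textbf{III}) \emph{The average.} If $\M$ is a point, we have found $T^*$. Otherwise, in the affine coordinates given by the vertices from (II), $\M$ contains the standard simplex and lies in a ball of radius $2^{\poly(L)}$. Nearly uniform points of such a body can be generated with polynomially many membership tests \citep{DFK1991}. By Markov's inequality, the mean of $\lceil10/\varepsilon^2\rceil$ independent uniform points has the required accuracy with probability at least $9/10$. We keep the total variation error of the sampling below $1/10$, and choose $t$ so that all calls to (I) are correct with probability at least $9/10$. \done

\noindent\textbf{Remarks}

\noindent\textbf{(i)} Theorem 1 holds with equality for the $2p$ points $\pm e_j$ and $x=0$. If instead $n\ge p$ and any $p$ of the $A_i$ are independent, then $f_Z^*=p-1$ in \eqref{step}. This gives $d(x)\le(n-p+1)/2$, the bound of LLZ for a median region of full dimension.

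\noindent\textbf{(ii)} For $n=5p$ points in general position, \eqref{LLZ} and Theorem 2 give time $6.75^p$, while there are about $12.2^p$ hyperplanes through $p$ observations. Polynomial factors are ignored here. For general position and fixed $n-p$, the time is $\poly(L,1/\varepsilon)$.

\noindent\textbf{(iii)} Given labels $y_i=\pm1$, one can apply Lemma 1 to the vectors $y_i(X_i,1)$. It follows that a linear classifier with the fewest training errors can be found in randomized time $\varphi^n\poly(L)$, in any dimension.

\section{Is the median easy once its depth is known?}

The cost of the approximation in Theorem 2 is polynomial in $1/\varepsilon$, and so exponential in the number of correct digits. The next theorem determines for which values of $n-p$ this can be avoided, assuming that \#P-hard problems have no polynomial algorithms.

\head{Theorem 3}
\begin{itemize}
\item[(a)] For data in general position with $p<n\le p+3$, $T^*$ can be computed exactly in polynomial time.
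\item[(b)] For every fixed $c\ge4$, computing $T^*$ is \#P-hard for data in general position with $n=p+c$, even if it is known that $\kappa^*=2$. It is also \#P-hard for data in general position with $n=5p$.
\item[(c)] For arbitrary data, $T^*$ can be computed in polynomial time with a \#P oracle.
\end{itemize}

The proof rests on a dual description of the depth. When $n=p+3$, the points of $D_2$ are convex polygons with prescribed edge directions, and their edge lengths are convenient coordinates. When $n=p+4$, they are three-dimensional polytopes with prescribed facet directions. Nearly parallel facets then behave like the cells of a dissected rectangle, and the volume of the set of all such dissections counts subset sums. We divide the argument into four lemmas.

The dual description is a form of the Gale transform; see \citet{McM1973}. Let $b_1,\dots,b_n$ span $\R^m$, and let $t_i>0$ satisfy $\sum_it_ib_i=0$. Let $E$ be the quotient of $\R^n$ by the subspace $\{(b_i^\top y)_{i\le n}:y\in\R^m\}$, and write $[w]$ for the class of $w$. The functional $\tau(w)=\sum_it_iw_i$ is well defined on $E$. The points
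\begin{equation}\label{gale}
 X_i=[e_i]/t_i,\qquad i=1,\dots,n,
\end{equation}
form a data set in the hyperplane $\{\tau=1\}$, which has dimension $p=n-m-1$. Up to an affine map, every data set that affinely spans $\R^p$ arises in this way with $t_i=1$: take the subspace to be its space of affine dependencies. General position means that any $m$ of the $b_i$ are independent. Put
\[
 P(w)=\{y\in\R^m:b_i^\top y\le w_i,\ i=1,\dots,n\}.
\]

\head{Lemma 2} Let $\tau(w)=1$. Then $[w]\in D_k$ if and only if every $k-1$ of these inequalities are simultaneously tight at some point of $P(w)$.

\head{Proof} We have $[w]=\sum_i\lambda_iX_i$ exactly when $\lambda_i=t_i(w_i-b_i^\top y)$ for some $y$, and then $\sum_i\lambda_i=1$. The weights are nonnegative exactly when $y\in P(w)$, and $\lambda_i=0$ exactly when inequality $i$ is tight. Now use \eqref{hulls}. \done

Only bit lengths matter in the estimates that follow. \emph{From now on, $O(1)$ denotes a quantity of absolute value at most $2^{\poly(\Lambda)}$, where $\Lambda$ is the bit length of the fixed inputs of the lemma in question}, and $O(\delta)$ means $O(1)\delta$. An error $O(\delta)$ can therefore be made smaller than $2^{-\ell}$ by a choice of $\delta$ with $\poly(\Lambda,\ell)$ bits. Call two $p$-dimensional polytopes \emph{$\ell$-close} if their Hausdorff distance and the distance between their barycenters are both at most $2^{-\ell}$.

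We shall use the following observation twice. Let $P\subset\R^p$ be a $p$-dimensional polytope, defined by nontrivial inequalities of bit length $\poly(\Lambda)$. By Cramer's rule it lies in a ball of radius $O(1)$ and contains a ball of radius $1/O(1)$. Let $P^{\delta}$ and $P^{-\delta}$ be obtained by relaxing and by tightening every inequality by $\delta$. If a polytope $P'$ satisfies
\begin{equation}\label{sandwich}
 P^{-\delta}\subset P'\subset P^{\delta},
\end{equation}
then it lies between two dilates of $P$ with ratios $1\pm O(\delta)$ about the center of the inner ball. So $P'$ is $\ell$-close to $P$ once $\delta\le2^{-\poly(\Lambda,\ell)}$.

\head{Lemma 3} Given $\ell$ and a data set with $\dim(\M)=p$, one can compute in polynomial time a data set in general position, with the same $n$, $p$ and $\kappa^*$, whose median region is $\ell$-close to $\M$.

\head{Proof} Put $X_i'=X_i+\eta(i,i^2,\dots,i^p)$. The determinant that tests $p+1$ of these points for affine independence is a polynomial in $\eta$, with coefficients of polynomial bit length. Its leading coefficient is a nonzero Vandermonde determinant. It therefore has no root in $(0,2^{-\poly(L)})$, and such $\eta$ give general position.

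Let $D_k'$ be the new depth regions. Describe each hull in \eqref{hulls} by inequalities of polynomial bit length. Each hull moves by $O(\eta)$ in Hausdorff distance, so a point of $D_k'$ violates these inequalities by at most $O(\eta)$. For $k=\kappa^*+1$ the system is infeasible. The least possible value of its largest violation is the positive value of a linear program, hence at least $1/O(1)$ by Cramer's rule. So $D'_{\kappa^*+1}$ is empty for small $\eta$.

Conversely, suppose that $\M$ contains the ball about $x$ of radius $\max_i\|X_i'-X_i\|$. Comparing support functions shows that $x$ lies in all the perturbed hulls, so $x\in D'_{\kappa^*}$. Thus \eqref{sandwich} holds with $P=\M$, $P'=D'_{\kappa^*}$ and $\delta=O(\eta)$. \done

We next define the polytope that will serve as a median region. Let $N\ge1$ and $p=4N+3$, and fix rationals $a_0,\dots,a_N\ge0$ and $0<\alpha\le1$. A point $\theta\in\R^{p+1}$ has the coordinates
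\[
 r;\qquad z_1,\dots,z_N;\qquad s_j,\ h_{j0},\ h_{j1}\quad(0\le j\le N).
\]
Put $z_0=0$, $(z_j^-,z_j^+)=(z_{j-1},z_j)$ for $j\ge1$, and $(z_0^-,z_0^+)=(0,z_N)$. Let $Q$ be the cone defined by
\begin{equation}\label{Q}
 z_j^-\le z_j^+,\qquad 0\le h_{j0},h_{j1}\le r,\qquad
 z_j^-+a_jh_{j0}\le s_j\le z_j^++a_jh_{j1}\qquad(0\le j\le N).
\end{equation}
Let $Q_\alpha\subset\R^p$ be obtained by substituting $r=1-\alpha z_N$. It is a $p$-dimensional polytope.

To picture \eqref{Q}, cut the rectangle $[z_j^-,z_j^+]\times[0,r]$ by the line $y_1+a_jy_2=s_j$, and cut the two pieces horizontally at heights $h_{j0}$ and $h_{j1}$. The inequalities say that all four closed cells are nonempty.

\head{Lemma 4} Given $a_0,\dots,a_N$, $\alpha$ and $\ell$, one can compute in polynomial time $p+4$ points of $\R^p$ with $\kappa^*=2$ whose median region is $\ell$-close to $Q_\alpha$.

\head{Proof} For a small rational $\varepsilon>0$, consider the following inequalities in $y\in\R^3$:
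\begin{gather}
 y_1\ge0,\qquad y_1\le z_N,\qquad y_2+y_3\le r,\label{P1}\\
 y_3\ge\varepsilon\sum_{i=1}^{j-1}(y_1-z_i)+\varepsilon^2\sigma(y_1+a_jy_2-s_j)+\varepsilon^3\omega(y_2-h_{j\sigma}),\label{P2}\\
 y_2\ge\varepsilon^2\sigma(y_1+a_0y_3-s_0)+\varepsilon^3\omega(y_3-h_{0\sigma}).\label{P3}
\end{gather}
Here $1\le j\le N$ and $\sigma,\omega\in\{0,1\}$. We label \eqref{P2} by $(j,\sigma,\omega)$ and \eqref{P3} by $(0,\sigma,\omega)$. There are $n=4N+7=p+4$ inequalities. Write them as $b_i^\top y\le w_i(\theta)$, where $b_i$ does not depend on $\theta$ and $w_i$ is linear.

Three of the inequalities are $y_1\ge0$, $y_2\ge0$ and $y_3\ge0$, with $w_i=0$. The other $w_i$ determine $\theta$. Indeed, \eqref{P1} gives $z_N$ and $r$, the labels $(j,0,0)$ give the other $z_j$, the labels $(j,1,0)$ give $s_j$, and the labels $(j,\sigma,1)$ give $h_{j\sigma}$. Hence $\theta\mapsto[w(\theta)]$ identifies $\R^{p+1}$ with $E$.

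Give the weight $t_i=\alpha$ to $y_1\le z_N$, the weight $1$ to $y_2+y_3\le r$, and the weight $\varepsilon$ to all other inequalities except the three just named. The equation $\sum_it_ib_i=0$ determines the last three weights. They equal $(\alpha,1,1)+O(\varepsilon)$, and so are positive. We get
\begin{equation}\label{tau}
 \tau=r+\alpha z_N+O(\varepsilon\|\theta\|),
\end{equation}
with a linear error term that does not involve $r$. Dropping $r$ therefore identifies $\{\tau=1\}$ with $\R^p$. Our data are the points \eqref{gale} in these coordinates. By \eqref{sandwich}, it is enough to prove the following three statements.

(\textbf{I}) \emph{Points of $D_2$ satisfy the inequalities of $Q_\alpha$ up to $O(\varepsilon)$.} Let $\theta\in D_2$. The polytope $P(w(\theta))$ is nonempty and lies in the prism $0\le y_1\le z_N$, $y_2,y_3\ge0$, $y_2+y_3\le r$. In particular $r,z_N\ge0$. Write $\lesssim$ for an inequality that holds up to $O(\varepsilon\|\theta\|)$.

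Let $j\ge1$. By Lemma 2, inequality $(j,\sigma,\omega)$ is tight at some point $y$ of this polytope. Its right side is then the largest one in \eqref{P2}. Compare it with those of $(j\pm1,0,0)$, when present, of $(j,1-\sigma,0)$, and of $(j,\sigma,1-\omega)$. Dividing by $\varepsilon$, $\varepsilon^2$ and $\varepsilon^3$, respectively, we obtain
\begin{equation}\label{cell}
 z_j^-\lesssim y_1\lesssim z_j^+,\qquad
 0\lesssim(2\sigma-1)(y_1+a_jy_2-s_j),\qquad
 0\le(2\omega-1)(y_2-h_{j\sigma}).
\end{equation}
The first relation gives $z_j^-\lesssim z_j^+$. Since $0\le y_2\le r$, the last one, used for both values of $\omega$, gives $0\le h_{j\sigma}\le r$. The case $(\sigma,\omega)=(0,1)$ gives $z_j^-+a_jh_{j0}\lesssim s_j$, and the case $(1,0)$ gives $s_j\lesssim z_j^++a_jh_{j1}$. For $j=0$ the same argument applies to \eqref{P3}, with $y_2$ and $y_3$ exchanged.

So \eqref{Q} holds up to $O(\varepsilon\|\theta\|)$. Together with \eqref{tau} this yields $\|\theta\|\le O(1)+O(\varepsilon\|\theta\|)$. Hence $\|\theta\|=O(1)$ for small $\varepsilon$, and (I) follows.

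(\textbf{II}) \emph{For a suitable $K=O(1)$, points that satisfy the inequalities of $Q_\alpha$ with slack $2K\varepsilon$ lie in $D_2$.} Such a point has $\|\theta\|=O(1)$. By \eqref{tau}, it satisfies \eqref{Q} with slack $K\varepsilon$ if $K$ is large. Put $\gamma=K\varepsilon/(2+\max_ja_j)$. Given $(j,\sigma,\omega)$ with $j\ge1$, take
\[
 y_1=\begin{cases}z_j^-+\gamma,&\sigma=0,\\ z_j^+-\gamma,&\sigma=1,\end{cases}
 \qquad y_2=h_{j\sigma}+(2\omega-1)\gamma .
\]
All inequalities in \eqref{cell}, and $0\le y_2\le r$, then hold with slack at least $\gamma$. The right side of $(j,\sigma,\omega)$ exceeds those in \eqref{P2} with another $j$ by at least $\varepsilon\gamma-O(\varepsilon^2)$. It exceeds those with the same $j$ and the other $\sigma$ by at least $\varepsilon^2\gamma-O(\varepsilon^3)$, and the remaining one by $\varepsilon^3\gamma$. The implied bounds do not depend on $K$, so these differences are positive for large $K$.

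Define $y_3$ by equality in $(j,\sigma,\omega)$. Then all of \eqref{P2} holds, and $y_3=O(\varepsilon)$. For large $K$, \eqref{P1} and \eqref{P3} hold too, because $\gamma\le y_2\le r-\gamma$. The labels $(0,\sigma,\omega)$ are treated in the same way, with $y_2$ and $y_3$ exchanged. Finally, $(0,r/2,r/2)$ and $(z_N,r/2,r/2)$ satisfy the whole system, and each inequality in \eqref{P1} is tight at one of them. Lemma 2 gives $\theta\in D_2$.

(\textbf{III}) \emph{$D_3$ is empty.} If $\theta\in D_3$, any two inequalities are tight at a common point. The first two in \eqref{P1} give $z_N=0$. Inequality $(1,0,0)$, which reads $y_3\ge0$, and $y_2+y_3\le r$ give $r=y_2\le h_{10}$ by \eqref{cell}. Inequality $(1,0,1)$ and $y_2\ge0$ give $h_{10}\le0$. Thus $r=z_N=0$. Since $\|\theta\|=O(1)$ by (I), this contradicts \eqref{tau} and $\tau=1$. \done

\head{Lemma 5} It is \#P-hard to compute the barycenter of $Q_\alpha$ to within $2^{-\ell}$, given $a_0,\dots,a_N$, $\alpha$ and $\ell$. This remains so if $N\ge4$ and $N\equiv1\pmod 3$.

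\head{Proof} Let $a_1,\dots,a_N$ be positive integers. For an integer $B\ge0$ put
\[
 C(B)=\sum_{S\subset\{1,\dots,N\}:\ a_S\le B}(-1)^{|S|},\qquad a_S=\sum_{j\in S}a_j .
\]
This signed count is \#P-hard; compare \citet{DF1988}. Indeed, $C(B)-C(B-1)$ is the signed number of solutions of $a_S=B$. If we replace $a_j$ by $a_j+H$ and $B$ by $B+kH$, with $H>B+\sum_ja_j$, only the solutions with $|S|=k$ remain. Doing so for all $k$ counts the solutions of the subset sum problem, which is \#P-complete. Appending numbers larger than $B$ does not change $C(B)$, so the condition on $N$ can be met. We show how to obtain $C(B)$ from barycenters.

(\textbf{I}) \emph{The barycenter as a ratio of integrals.} Write $x_+=\max\{x,0\}$. For $r=1$ and fixed $z_1,\dots,z_N$, the triples $(s_j,h_{j0},h_{j1})$ allowed by \eqref{Q} form a set of volume $g_{a_j}(z_j^+-z_j^-)$, where, for $x\ge0$,
\begin{equation}\label{g}
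 g_a(x)=\int_0^1\!\!\int_0^1\bigl(x+a(h'-h)\bigr)_+\,dh\,dh'=x+\frac{(a-x)_+^3}{6a^2}\quad(a>0),\qquad g_0(x)=x.
\end{equation}
Extend these functions by zero to $x<0$, and let $G=g_{a_1}*\cdots*g_{a_N}$ be their convolution. We treat $b=a_0$ as a variable. The section of $Q$ with $r=1$ and $z_N=x$ has $(p-1)$-dimensional volume $g_b(x)G(x)$.

On $Q_\alpha$ substitute $x=z_N/r$, so that $r=(1+\alpha x)^{-1}$ and $dz_N=(1+\alpha x)^{-2}dx$. By homogeneity, the $z_N$-coordinate of the barycenter is $\xi(b)=U_b/V_b$, where
\[
 U_b=\int_0^\infty\frac{x\,g_b(x)G(x)}{(1+\alpha x)^{p+2}}\,dx,\qquad
 V_b=\int_0^\infty\frac{g_b(x)G(x)}{(1+\alpha x)^{p+1}}\,dx .
\]

(\textbf{II}) \emph{Removing the denominator.} In this part $\alpha$ is small, and the $O$-bounds do not depend on it. For $b>0$ let
\[
 J(b)=\frac16\int_0^b(b-x)^3G(x)\,dx .
\]
By \eqref{g}, $V_b-V_0=J(b)/b^2+O(\alpha)$ and $0\le U_b-U_0=O(1)$. Since $x\le g_a(x)\le x+a$ for $x\geq 0$, we have
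\[
 0\le G(x)-\frac{x^{2N-1}}{(2N-1)!}\le O(1)(1+x)^{2N-2}.
\]
Evaluating beta integrals gives
\[
 V_0=\alpha^{-2N-1}\bigl(\beta+O(\alpha)\bigr),\qquad
 \beta=\frac{2N\,(2N+2)!}{(4N+3)!},\qquad
 U_0\ge\frac{\alpha^{-2N-2}}{O(1)} .
\]
In particular $V_b/U_b=O(\alpha)$. Therefore
\[
 V_0\left(\frac{\xi(0)}{\xi(b)}-1\right)=(V_b-V_0)-\frac{V_b}{U_b}(U_b-U_0)=\frac{J(b)}{b^2}+O(\alpha),
\]
and so
\[
 J(b)=b^2\beta\,\alpha^{-2N-1}\left(\frac{\xi(0)}{\xi(b)}-1\right)+O(\alpha).
\]
Choose first $\alpha$ and then the accuracy of the two barycenters. This gives $J(b)$ to any polynomial number of bits in polynomial time.

(\textbf{III}) \emph{Reading off the count.} Let $T_i(x)=x^i/i!$ for $x\ge0$ and $T_i(x)=0$ otherwise, so that $T_i*T_j=T_{i+j+1}$. By \eqref{g},
\[
 g_a(x)=a^{-2}\bigl(T_3(x-a)-T_3(x)\bigr)+\text{a linear combination of }T_0(x),T_1(x),T_2(x).
\]
Hence $J=G*T_3$ is a linear combination of the functions $T_i(b-a_S)$ with $i\le4N+3=p$. The term with $i=p$ belonging to $S$ has the coefficient $(-1)^{N-|S|}\prod_{j=1}^Na_j^{-2}$. On the interval $(B,B+1)$, therefore, $J$ is a polynomial whose $p$-th derivative is the constant
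\[
 (-1)^N\,C(B)\prod_{j=1}^Na_j^{-2}.
\]
This constant equals $(p+2)^p$ times the $p$-th finite difference of $J$ at the points $B+i/(p+2)$, $1\le i\le p+1$. By (II) we can compute it accurately enough to obtain the integer $C(B)$ by rounding. \done

\head{Proof of Theorem 3} (a) If $n=p+1$, then $\M$ is the simplex of the data and $T^*$ is their mean. In the other two cases $\kappa^*\le2$ by \eqref{LLZ}, and we apply Lemma 2 with $t_i=1$.

Let $n=p+2$, so that $m=1$. Then $[w]\in D_2$ means that $P(w)$ is an interval with every inequality tight at one of its ends. The class $[w]$ is determined by the length of the interval, and exactly one length gives $\tau=1$. So $\M=D_2$ is an explicit point.

Let $n=p+3$, so that $m=2$. The $b_i$ sum to zero and no two are parallel. Number them counterclockwise. Let $\mu_i\|b_i\|$ be the signed length of the segment cut from the line $b_i^\top y=w_i$ by the two neighboring lines. The linear map $[w]\mapsto\mu$ is injective, and so, by a dimension count, it is an isomorphism from $E$ onto $\{\mu:\sum_i\mu_ib_i=0\}$. All the lines touch $P(w)$ exactly when these segments form a convex polygon, that is, when $\mu\ge0$. Thus $\M=D_2$ is affinely isomorphic to
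\[
 \Bigl\{\mu\in\R^n:\ \mu\ge0,\ \sum_i\mu_ib_i=0,\ \tau=1\Bigr\}.
\]
This polytope contains a positive multiple of $(1,\dots,1)$, so it has dimension $p$. Every vertex has exactly three nonzero coordinates. Hence the polytope is simple, and its at most $\binom n3$ vertices can be listed together with their edges.

For a simple $p$-dimensional polytope with edge vectors $e_{v1},\dots,e_{vp}$ leaving the vertex $v$, and for $u$ orthogonal to no edge, the Brion--Lawrence formula \citep[see][]{GLPR2012} states that
\[
 \int_\M(u^\top x)^j\,dx=\frac{j!}{(p+j)!}\sum_v\frac{(u^\top v)^{p+j}\,|\det(e_{v1},\dots,e_{vp})|}{\prod_{i}(-u^\top e_{vi})} .
\]
The cases $j=0,1$ give $u^\top T^*$ exactly. All but polynomially many integers $s$ give an admissible $u=(1,s,\dots,s^{p-1})$, and $p$ such vectors determine $T^*$.

(b) For $c=4$, combine Lemmas 5, 4 and 3. For the other sizes we modify the data of Lemma 4 before applying Lemma 3, by two operations.

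The first is to repeat each observation equally often. This multiplies $\kappa^*$ by the number of copies and preserves $\M$. The second is to embed the data in $\R^p\times\{0\}$ and add $\kappa^*$ copies of $e_{p+1}$. By \eqref{hulls}, the point $((1-t)x,t)$, $0\le t<1$, then has integer depth $d(x)$, and $e_{p+1}$ has integer depth $\kappa^*$. So $\kappa^*$ is unchanged and the new median region is the pyramid over $\M$. Its barycenter is $((p+1)T^*,1)/(p+2)$, from which $T^*$ is recovered.

Starting from $\kappa^*=2$, each pyramid raises $n-p$ by one. This gives every $c\ge4$. For $n=5p$, start in dimension $p_0=4N+3$ with $N\ge4$ and $N\equiv1\pmod3$. Take four copies of each observation, and then form $k=(p_0-16)/3$ pyramids. The result has $4(p_0+4)+8k=5(p_0+k)$ points in dimension $p_0+k$.

(c) By \eqref{hulls}, the statement $x\notin D_k$ has a certificate of polynomial size, which yields a separating hyperplane. With an NP oracle, Part (II) of the proof of Theorem 2 therefore finds $\kappa^*$ and the affine hull of $\M$ in polynomial time. In the coordinates of Part (III) of that proof, $\M$ is a point or has inradius and circumradius between $2^{-\poly(L)}$ and $2^{\poly(L)}$. So the mean of its points on a grid of mesh $2^{-\poly(L,\ell)}$ is within $2^{-\ell}$ of $T^*$. After the grid is indexed by nonnegative integers, the number of these points and their coordinate sums are functions in $\#\mathrm{P}^{\mathrm{NP}}$. \citet{TW1992} proved that every such function is computable in polynomial time with a \#P oracle. \done

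\section{How many digits does the Tukey median have?}

For rational data, $T^*$ is rational, and the vertices of $\M$ have polynomial bit length. By Theorem 3(a), so does $T^*$ for at most $p+3$ points in general position. One more observation changes this.

\head{Theorem 4} For every $p=4N+3$, $N\geq 1$, there are $p+4$ points in general position in $\R^p$, with rational coordinates of $\poly(p)$ bits, such that the reduced denominator of the first coordinate of $T^*$ has at least $2^{(p-1)/2}$ distinct prime factors.

\medskip
We start from a median region with exponentially many vertices, and choose a projective image in which half of the vertices each contribute their own prime.

\head{Proof} (\textbf{I}) \emph{Many vertices.} Take $\alpha=1$ and all $a_j=0$. The face $z_N=0$ of $Q_1$ is a cube of dimension $2N+2$. Each vertex of $Q_1$ is the unique maximizer of a linear functional of polynomial bit length, with a gap of at least $1/O(1)$ to the other vertices. An $\ell$-close polytope thus has a vertex within $O(2^{-\ell})$ of it. By Lemmas 4 and 3, there are $p+4$ points in general position, of bit length $\poly(p)$, whose median region $\M$ is $p$-dimensional and has $\nu\ge2^{(p+1)/2}$ vertices. Their bit lengths are $\poly(p)$, so also $\nu\le2^{\poly(p)}$.

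(\textbf{II}) \emph{One pole for each vertex.} Triangulate $\M$ without new vertices. If $s+u^\top x>0$ on $\M$, the standard integral over a simplex gives
\[
 V(s):=\int_\M\frac{dx}{(s+u^\top x)^{p+1}}=\sum_\Delta\vol(\Delta)\prod_{v\in\Delta}\frac1{s+u^\top v},
\]
where the product runs over the vertices of the simplex $\Delta$. If the numbers $u^\top v$ are distinct, the residue of this rational function at $s=-u^\top v$ is
\[
 \sum_{\Delta\ni v}\vol(\Delta)\prod_{v'\in\Delta,\,v'\ne v}\frac1{u^\top(v'-v)} .
\]
As a function of $u$ it is not identically zero, since it is positive when $v$ is the unique minimizer of $u^\top x$ on $\M$. Its numerator has degree less than $\nu$. So, off the zero set of a nonzero polynomial of degree at most $2\nu^2$, all the $u^\top v$ are distinct and all residues are nonzero. Fix such a $u$ in $\{1,\dots,2\nu^2+1\}^p$.

For an integer $s>\max_i|u^\top X_i|$, apply to the data the projective map
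\[
 x\mapsto\frac{(1,x_2,\dots,x_p)}{s+u^\top x}.
\]
It preserves general position and convex hulls of observations. By \eqref{hulls}, it carries $\M$ onto the new median region. Its Jacobian is a constant times $(s+u^\top x)^{-p-1}$, so the first coordinate of the new Tukey median is $-V'(s)/((p+1)V(s))$.

Write $u^\top v=m_v/n_v$ in lowest terms with $n_v>0$, and put $f_v(s)=n_vs+m_v$. Up to a constant factor, $V=A/\prod_vf_v$, where $A$ is an integer polynomial that has no root in common with any $f_v$. Thus
\begin{equation}\label{logder}
 \frac{V'(s)}{V(s)}=\frac{A'(s)}{A(s)}-\sum_v\frac{n_v}{f_v(s)} .
\end{equation}

(\textbf{III}) \emph{The choice of $s$.} Let $R\ne0$ be the product of the resultants of all pairs $(f_v,A)$ and $(f_v,f_{v'})$, $v\ne v'$. There are at most $\nu^{p+1}$ simplices, so $A$ can be chosen with bit length $2^{\poly(p)}$. Hence $R$ has at most $W=2^{\poly(p)}$ prime factors. A prime that divides $f_v(s)$ but not $R$ divides none of $n_v$, $A(s)$ and $f_{v'}(s)$, $v'\ne v$. It therefore divides the reduced denominator of \eqref{logder}, and different vertices give different primes. It remains to find $s$ for which at least half of the $f_v(s)$ have such a prime factor.

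Take $s$ uniform on $\{K+1,\dots,2K\}$, where $K=2^{\poly(p)}$ is so large that $K>\max_i|u^\top X_i|$, $K/2\le f_v(s)\le K^2$ and $2W\log K\le K$. Let $F_v$ be the largest divisor of $f_v(s)$ composed of primes dividing $R$. A prime power $\pi^e$ divides $f_v(s)$ with probability at most $\pi^{-e}+1/K$, and only powers up to $K^2$ occur. So
\[
 \mathbb E\log F_v\le\sum_{\pi\mid R}\left(\frac{\log\pi}{\pi-1}+\frac{2\log K}{K}\right)\le(1+\log W)\log(W+1)+1 .
\]
The last bound is polynomial in $p$ and does not depend on $K$. Increasing the polynomial $\log K$, we can make it at most $\frac12\log(K/2)$. By Markov's inequality, $F_v=f_v(s)$ then has probability at most $1/2$. Hence some $s$ has $F_v<f_v(s)$ for at least $\nu/2$ vertices. For this $s$ the transformed data have the required properties. \done

\section{Concluding remarks}

The two steps in the computation of the Tukey median behave differently. Locating the deepest region becomes exponentially cheaper through the bound of LLZ and its substitute for arbitrary data, Theorem 1. Averaging over that region is \#P-hard from $n=p+4$ on, even when $\lambda^*$ and all facets of $\M$ are known. Sharper bounds on $\lambda^*$ can therefore not lead to a polynomial algorithm for the exact $T^*$.

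Our lower bounds concern worst-case data and high precision. For statistical purposes an error that is a small fraction of the diameter of $\M$ will usually do, and Theorem 2 obtains it at only a polynomial factor above its cost for $\lambda^*$. We do not know whether the base $\varphi$ can be lowered, or whether a deterministic algorithm attains it for all data.

\end{document}
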